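\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bi}{\leftrightarrow}

\title{Primal Fixability Is the Boundary of\\ Untestable Causal Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The back-door and front-door formulas can each be justified by assumptions that
place no restriction on the observed data. We determine which effects identified
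in hidden variable directed acyclic graphs share this property. For arbitrary
sets of treatments and outcomes, and finite state spaces, an effect has an
analytic identifying formula that can be justified by untestable assumptions,
graphical or otherwise, if and only if the treatments can be removed one at a
time by the primal fixing operator of Bhattacharya, Nabi, and Shpitser. In all
other cases, every such formula returns a logically impossible value at some
positive distribution that satisfies all equality constraints of the graph. The
failure can be total: a binary outcome may nearly always equal a binary treatment
while every formula reports an average effect near $-1$. For a single treatment,
the same criterion decides whether edges can be added until the graph implies no
constraints, without loss of identification. We also show that primal fixing
recovers every identified effect in mb-shielded graphs. It does not do so in
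nonparametrically saturated graphs, and deciding whether added edges can remove
just the equality constraints is NP-complete.
\end{abstract}

\noindent\textbf{Keywords:} Unmeasured confounding; primal fixing; natural
bounds; nonparametric saturation; inequality constraints.

\section{Introduction}
\label{sec:intro}

A causal effect can be computed from observational data only under assumptions,
and in the most familiar cases the data have nothing to say about these
assumptions. Every positive distribution of covariates, treatment, and outcome is
compatible with conditional ignorability. The same is true of the front-door
model \citep{pearl1995causal}. Directed acyclic graphs (DAGs) with hidden
variables supply many further identifying formulas, and complete algorithms for
finding them \citep{tian2002general,shpitser2006identification,huang2006pearl}.
The graphs behind these formulas often do constrain the observed distribution.
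Some constraints are incidental, and disappear when the analyst draws more edges
or states the assumptions in another language. In this paper we ask when all of
them are incidental: \emph{which identified effects can be obtained from
assumptions that have no testable implications?}

The question connects two notions that \citet{bhattacharya2022semiparametric}
use for different purposes. The first is \emph{primal fixability}, the condition
that no child of the treatment lies in its district, under which they construct
doubly robust estimators; see also \citet{guo2024average}. The second is
\emph{nonparametric saturation}, the absence of equality constraints, under which
those estimators are efficient. We show that primal fixability, which was adopted
there to make estimation tractable, characterizes untestable identification
exactly. Beyond it, one explicit inequality constraint can never be avoided.
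Equality constraints sometimes can be avoided, but it is NP-complete to decide
when.

The inequality is the natural bound of \citet{robins1989analysis} and
\citet{manski1990nonparametric}. The idea of obtaining constraints by
substituting identified effects into bounds of this kind is due to
\citet{kang2006inequality}. Our results determine when the natural bound yields a
constraint that the equalities do not already imply. Other work on inequalities
includes \citet{pearl1995testability}, \citet{evans2012graphical}, and
\citet{sachs2026deriving}, and \citet{evans2023latent} shows that a discrete
hidden variable model is free of inequalities exactly when it is equivalent to a
fully observed DAG model. These results concern the model of a given graph. They
leave open whether a weaker model would identify the same effect, and our
impossibility result covers all weaker models, including those with no graphical
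description.

The search for assumptions that identify a parameter without restricting the data
goes back at least to \citet{robins1997nonresponse} in missing data problems, and
\citet{chen2018overidentification} relate its local version to efficiency and
specification testing. In the opposite direction,
\citet{bhattacharya2022testability} add structure to the front-door model to make
it testable, and \citet{nabi2026toward} use equality constraints to gain
efficiency. Recent papers study when a given formula is valid in a given graph
\citep{wu2026generalization,freni2026verifying,napkin2027}. Finally, for a single
treatment our graphical condition coincides with the one that
\citet{shpitser2009effects} found for identifying the effect of treatment on the
treated. To our knowledge, its connection to testability is new.

Section~\ref{sec:prelims} reviews the graphical results we need.
Section~\ref{sec:untestable} defines untestable identification and illustrates
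its failure in the napkin graph. Section~\ref{sec:primal} contains the main
result, a sound and complete algorithm for untestable identification. In
Section~\ref{sec:relax} we require the weaker assumptions to be a graph, and
study in turn graphs with no constraints, mb-shielded graphs, and
nonparametrically saturated graphs. Section~\ref{sec:conc} concludes. Proofs are
in Appendix~\ref{app:proofs}.

\section{Overview of Causal Graphical Models}
\label{sec:prelims}

Let $\G(V\cup H)$ be a DAG with observed variables $V$ and hidden variables $H$.
Each observed variable has a finite state space with at least two levels. The
hidden state spaces are unrestricted. A \emph{causal model} of the DAG is a
system of structural equations with independent errors. Let $T$ and $Y$ be
disjoint nonempty subsets of $V$, the treatments and the outcomes, and fix a
value $t$ of $T$. Our target is
\[
  \psi_t(y)\equiv p(Y(t)=y). \qquad\textit{(target parameter)}
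\]

\subsection{Mixed Graphs and Their Statistical Models}

We write $\G$ for the latent projection of $\G(V\cup H)$, an acyclic directed
mixed graph (ADMG) on $V$, and $\G_R$ for its subgraph induced on $R\subseteq V$.
Vertices joined by a bidirected edge are \emph{siblings}. A set $C$ is
\emph{connected} if the bidirected edges of $\G_C$ connect it, and the maximal
connected sets are the \emph{districts}. A \emph{sink} of $C$ is a member of $C$
with no child in $C$. Every member of $C$ has a directed path within $C$,
possibly of length zero, to a sink. Each vertex counts as its own ancestor.

Let $\Pp$ be the set of strictly positive distributions of $V$. Let
$\M\subseteq\Pp$ consist of those generated by causal models of $\G(V\cup H)$,
and let $\N\subseteq\Pp$ consist of those in the nested Markov model of $\G$. We
use two facts. First, $\M\subseteq\N$, and $\N$ is defined by finitely many
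identities between rational functions of the cell probabilities that have no
poles on $\Pp$ \citep{richardson2023nested}. Second, these are all the equality
constraints: a rational function with no poles on $\Pp$ that vanishes on $\M$
also vanishes on $\N$ \citep{evans2018margins}. The graph is
\emph{nonparametrically saturated} (NPS) if it has no equality constraints, so
that $\N=\Pp$.

\subsection{Identification}

Let $Y^*\equiv\an_{\G_{V\setminus T}}(Y)$. A vertex is \emph{fixable} if none of
its other descendants is in its district. A connected set $D$ is \emph{intrinsic}
if the vertices outside $D$ can be deleted one at a time, each being fixable in
the induced subgraph that remains. The effect is identified in $\G$ if and only
if every district of $\G_{Y^*}$ is intrinsic. It is then given by the truncated
nested Markov factorization, a rational function of $p$ with no poles on $\Pp$
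\citep{richardson2023nested}. We use this criterion in the following form, a
variant of the one in \citet{shpitser2006identification}. Call $C\subseteq V$ a
\emph{hedge} if $C$ is connected, contains a treatment, and has all its sinks in
a single district of $\G_{Y^*}$.

\begin{lemma}[Hedge criterion]\label{lem:hedge}
The effect is identified in $\G$ if and only if $\G$ has no hedge.
\end{lemma}

\section{Untestable Assumptions and the Natural Bounds}
\label{sec:untestable}

A \emph{formula} for the effect is a real analytic map $F$ that assigns to each
$p\in\Pp$ a real function $F_p(y)$, such that $F_p=\psi_t$ in every causal model
of $\G(V\cup H)$ with observed distribution $p$. Every valid expression built
from sums, products, and ratios of probabilities is a formula, so the class
includes all outputs of do-calculus. Different formulas for one effect may
disagree outside $\M$. For an event $E$ we write $F_p(E)=\sum_{y\in E}F_p(y)$.

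We allow assumptions of any kind. A \emph{counterfactual law} is a joint
distribution of $(V,Y(t))$ whose margin on $V$ is in $\Pp$ and which satisfies
consistency: $Y(t)=Y$ whenever $T=t$. An \emph{assumption} is an arbitrary set of
counterfactual laws. It \emph{justifies} $F$ if, in each of its members, $Y(t)$
has distribution $F_p$, where $p$ is the margin on $V$. It is \emph{untestable}
if every $p\in\Pp$ is the margin of one of its members.

\begin{lemma}[Untestable justification]\label{lem:natural}
A formula $F$ is justified by some untestable assumption if and only if, for
every $p\in\Pp$, the function $F_p$ sums to one and
\begin{equation}\label{eq:natural}
  F_p(y)\ \ge\ p(Y=y,\,T=t)\quad\text{for all }y.
  \qquad\textit{(natural bounds)}
\end{equation}
The assumption can then be chosen to contain every counterfactual law generated
by $\G(V\cup H)$.
\end{lemma}

Some regularity in the definition of a formula is essential. One can always
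project $F_p$ onto the set of distributions that satisfy \eqref{eq:natural}. The
result is continuous and correct on $\M$, but it amounts to testing
\eqref{eq:natural} and changing the answer when the test fails. Analyticity
excludes such definitions by cases.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick,
  di/.style={->,blue},bd/.style={<->,red}]
\begin{scope}
  \node (t) at (0,0) {$T$}; \node (m) at (1.3,0) {$M$};
  \node (y) at (2.6,0) {$Y$};
  \draw[di] (t)--(m); \draw[di] (m)--(y);
  \draw[bd] (t) to[bend left=45] (y);
  \node at (1.3,-1.2) {(a)};
\end{scope}
\begin{scope}[xshift=4.2cm]
  \node (w) at (0,0) {$W$}; \node (z) at (1.3,0) {$Z$};
  \node (t) at (2.6,0) {$T$}; \node (y) at (3.9,0) {$Y$};
  \draw[di] (w)--(z); \draw[di] (z)--(t); \draw[di] (t)--(y);
  \draw[bd] (w) to[bend right=35] (t);
  \draw[bd] (w) to[bend left=40] (y);
  \node at (1.95,-1.2) {(b)};
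\end{scope}
\begin{scope}[xshift=9.8cm]
  \node (s) at (0,1.4) {$S$}; \node (k) at (1.5,1.4) {$K$};
  \node (z) at (0,0) {$Z$}; \node (t) at (1.5,0) {$T$};
  \node (y) at (3,0) {$Y$};
  \draw[di] (s)--(k); \draw[di] (k)--(z); \draw[di] (k)--(t);
  \draw[di] (k)--(y); \draw[di] (z)--(t); \draw[di] (t)--(y);
  \draw[bd] (s)--(z); \draw[bd] (s)--(t);
  \draw[bd] (z) to[bend right=35] (y);
  \node at (1.5,-1.2) {(c)};
\end{scope}
\end{tikzpicture}
\caption{Three ADMGs that identify the effect of $T$ on $Y$. (a) The front-door
graph implies no constraints. (b) The napkin graph implies equality and
inequality constraints, as does every supergraph that identifies the effect.
(c) A graph with no equality constraints in which inequality constraints are
unavoidable.}
\label{fig:three}
\end{figure}

\subsection{Example: The Napkin Graph}

In the napkin graph of Fig.~\ref{fig:three}(b) \citep{pearl2018book}, the effect
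is identified by
\[
  \psi_t(y)=\frac{\sum_w p(w)\,p(y,t\mid z,w)}{\sum_w p(w)\,p(t\mid z,w)},
\]
and the only equality constraint is that this ratio does not depend on $z$. Let
$W$ be uniform on $m$ levels. Let $Z=W$ with probability $1-\delta$, and
otherwise let $Z$ be uniform on the other levels. Let $T$ be an independent fair
coin. Set $Y=T$ if $Z=W$ and $Y=1-T$ if not, and then flip $Y$ with probability
$\delta$. The ratio is free of $z$, and it gives the average causal effect
\[
  \mathrm{ACE}\equiv\E[Y(1)]-\E[Y(0)]=-(1-2\delta)(1-2/m).
\]
For $m=100$ and $\delta=0.005$ this is about $-0.97$. However, more than $99\%$
of units have $Y=T$, and each such unit has $Y(1)\ge Y(0)$ by consistency. The
true ACE is therefore at least $-0.01$, whatever the causal structure. Any
assumption that justifies the napkin formula must rule this distribution out.

\section{Untestable Identification: Primal Fixability of the Treatments}
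\label{sec:primal}

\subsection{Algorithm to Detect Untestable Identification}

A vertex $A\in R$ is \emph{primal fixable} in $\G_R$ if its district $D$ in
$\G_R$ contains none of its children. We extend the primal fixing operator of
\citet[Appendix~F]{bhattacharya2022semiparametric} to arbitrary positive
distributions $q$ on $R$, by conditioning on all predecessors in a fixed
topological order $\prec$. If $a$ is the value that $t$ assigns to the treatment
$A$, define
\begin{equation}\label{eq:operator}
  \Phi_A(q)(v_{R\setminus A})\equiv
  \sum_{a'}\ \prod_{V_i\in D} q(v_i\mid v_{\prec i})\Big|_{A=a'}
  \prod_{V_i\in R\setminus D} q(v_i\mid v_{\prec i})\Big|_{A=a}.
\end{equation}
If $q$ is generated by a causal model with latent projection $\G_R$, and $A$ is
primal fixable, then $\Phi_A(q)$ is the distribution of $R\setminus A$ under the
intervention $A=a$ \citep[Theorem~3]{tian2002general}.

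Algorithm~\ref{alg:main} alternates between discarding non-ancestors of $Y$ and
primal fixing a treatment. Whether it fails depends only on the graph, and each
of its at most $|T|+1$ rounds takes linear time in the size of the graph. It
primal fixes treatments only. This distinguishes it from the sequences of
\citet{bhattacharya2022semiparametric}, which may also primal fix other
variables, such as $Z$ in the napkin graph.

\begin{algorithm}[t]
\caption{\textsc{Untestable Identification}$(\G,T,Y,p)$}\label{alg:main}
\begin{algorithmic}[1]
\State $R\gets V$ and $q\gets p$
\Loop
  \State $R\gets\an_{\G_R}(Y)$, and replace $q$ by its margin on $R$
  \If{$R\cap T=\emptyset$} \Return the margin of $q$ on $Y$ \EndIf
  \If{no member of $R\cap T$ is primal fixable in $\G_R$} \Return Fail \EndIf
  \State Choose a primal fixable $A\in R\cap T$, and set $q\gets\Phi_A(q)$ and
  $R\gets R\setminus A$
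\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Primal fixing respects the natural bounds]\label{lem:sound}
If Algorithm~\ref{alg:main} succeeds, the effect is identified and the output is
a rational formula. For every $p\in\Pp$, this formula sums to one and satisfies
\eqref{eq:natural}.
\end{lemma}

The converse is the substantial direction. It says that the behavior seen in the
napkin graph occurs whenever the algorithm fails, and that no choice of formula
repairs it.

\begin{theorem}[Violation of the natural bounds]\label{thm:violation}
Suppose that Algorithm~\ref{alg:main} fails. Let $m\ge2$ be a power of two such
that every variable outside $T$ has at least $m$ levels, and let $u_T$ be any
positive product distribution for the treatments. There are an event $E$ and
distributions $p_\rho\in\N$, for $0\le\rho<1$, such that:
\begin{itemize}
\item[(i)] under $p_\rho$, $T$ has distribution $u_T$ and is independent of
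$V\setminus T$;
\item[(ii)] $p_\rho(Y\in E)\to1$ as $\rho\to1$;
\item[(iii)] $F_{p_\rho}(E)=1/m$ for every formula $F$ and every $\rho$.
\end{itemize}
\end{theorem}

The choice $m=2$ is always available, so binary variables suffice for a
violation. Taking $u_T(t)$ close to one makes the gap
$p(Y\in E,T=t)-F_p(E)$ approach $1-1/m$. Combining the two directions gives our
main result.

\begin{theorem}[Soundness and completeness of Algorithm~\ref{alg:main}]
\label{thm:main}
Suppose that the effect is identified in $\G$. For any finite state spaces, the
following are equivalent.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:main} succeeds.
\item[(b)] Some formula for the effect is justified by an untestable assumption.
\item[(c)] The truncated nested Markov factorization satisfies
\eqref{eq:natural} at every $p\in\N$.
\item[(d)] Some formula has the form
$F_p(y)=\E_p[\,\I(T=t,Y=y)/\pi_p(V)\,]$, with $0<\pi_p\le1$ for every
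$p\in\Pp$.
\end{itemize}
In particular, success does not depend on the choices made in line~6.
\end{theorem}

For a single treatment that is an ancestor of $Y$, condition (a) says that $T$ is
primal fixable in $\G_{\an(Y)}$. Condition (c) shows when it is informative to
compare an estimated effect with its natural bounds: beyond primal fixability,
this comparison detects misspecification that no equality constraint detects.
Condition (d) separates the primal and nested inverse probability weighted
estimators of \citet{bhattacharya2022semiparametric}. Primal weights are at least
one for every treated unit. When the algorithm fails, no weighting formula has
that property at all distributions.

\subsection{Reversal of the Average Causal Effect}

One might hope that the violations cancel in a contrast of two treatment values.
They need not. By a formula for the ACE we mean a real analytic function on $\Pp$
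that equals the ACE in every causal model of $\G(V\cup H)$ with a positive
observed distribution.

\begin{corollary}[Reversal of the ACE]\label{cor:ace}
Let $T$ and $Y$ be single binary variables, and suppose that
Algorithm~\ref{alg:main} fails. For every $\delta>0$ there are finite state
spaces for the other variables, and a distribution $p\in\N$, such that
$p(T=1)=1/2$, $p(Y=T)>1-\delta$, and every formula for the ACE is less than
$-1+\delta$ at $p$.
\end{corollary}

At this distribution, consistency alone implies $\mathrm{ACE}>-\delta$. The
plug-in estimator of any formula thus converges to the claim that treatment harms
almost everyone, on data which prove that it harms almost no one.

\section{Weakening the Assumptions by Adding Edges}
\label{sec:relax}

An analyst may want the weaker assumptions to be expressed by a graph as well.
Call an ADMG on $V$ a \emph{relaxation} of $\G$ if it contains every edge of $\G$
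and still identifies the effect.

\subsection{Relaxations With No Constraints}

Say that an ADMG is \emph{unrestricted} if it is the latent projection of a DAG
whose causal models generate every distribution of $V$. For a single treatment,
graphs achieve everything that general assumptions can.

\begin{theorem}[Unrestricted relaxations]\label{thm:unrestricted}
Let $T$ be a single treatment whose effect is identified in $\G$. If
Algorithm~\ref{alg:main} succeeds, then $\G$ has an unrestricted relaxation. If
it fails, then in every relaxation the natural bounds give an inequality
constraint that is not implied by the equality constraints of that relaxation.
\end{theorem}

The first claim does not extend to several treatments. Take both $Z$ and $T$ as
treatments in the napkin graph, with binary variables. The algorithm succeeds,
since it primal fixes $Z$, discards $W$, and primal fixes $T$. Every additional
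edge except $Z\to Y$ creates a hedge or a cycle. Now let $W$ and $Z$ be
independent fair bits, with $T=WZ$ and $Y=W$. In a causal model generating this
distribution, $Z$ would be independent of $(W,T(z{=}1),Y(z{=}0,t{=}0))$, because
it is independent of its only parent and has no siblings. Consistency would then
give $T(z{=}1)=W=Y(z{=}0,t{=}0)$. This is impossible, since the two
counterfactuals are independent when $T$ and $Y$ are not siblings.

\subsection{Mb-shielded ADMGs}

An ADMG is \emph{mb-shielded} if each vertex is adjacent to every other vertex
that is a member or a parent of its district.
\citet{bhattacharya2022semiparametric} derive the efficient influence function
under two hypotheses: that the graph is mb-shielded, and that the treatment is
primal fixable. The second hypothesis turns out to cost nothing.

\begin{theorem}[Completeness of primal fixing in mb-shielded ADMGs]
\label{thm:shielded}
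Let $\G$ be mb-shielded, and let $T$ and $Y$ be arbitrary. The effect is
identified if and only if Algorithm~\ref{alg:main} succeeds.
\end{theorem}

Induced subgraphs of mb-shielded graphs are mb-shielded. Hence their efficient
influence function, applied to $\G_{\an(Y)}$, covers every identified effect of a
single treatment on one of its descendants in such a graph.

\subsection{Relaxations With No Equality Constraints}

From now on $T$ and $Y$ are single vertices. Complete ADMGs are both mb-shielded
and NPS, so Theorem~\ref{thm:shielded} suggests that every effect identified in
an NPS graph should be obtainable by primal fixing. This is false.

Say that $u$ \emph{feeds} $v$ if $u$ is a parent of some member of a connected
set whose only sink is $v$. Say that $u$ and $v$ are \emph{linked} if some
connected set contains both and has no sinks outside $\{u,v\}$. In these terms,
Algorithm~1 and Theorem~1 of \citet{bhattacharya2022semiparametric} state that an
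ADMG is NPS if and only if, for every pair of vertices, the two are linked or one
feeds the other. Such pairs are called densely connected by
\citet{shpitser2018acyclic}. Adjacent pairs always qualify.

\begin{lemma}[Links forced by saturation]\label{lem:link}
Suppose that $\G$ is NPS and identifies the effect. Then every ancestor of $Y$
outside $Y^*\cup\{T\}$ is linked with $Y$.
\end{lemma}

\subsubsection{Examples: Avoidable and Unavoidable Equalities}

In Fig.~\ref{fig:three}(c), all pairs are adjacent except $S$ and $Y$, which are
linked by $\{S,Z,T,Y\}$. The graph is therefore NPS. Every vertex is an ancestor
of $Y$, and the path $T\bi S\bi Z\bi Y$ shows that $T$ is not primal fixable. A
hedge would lie in $\{S,Z,T,Y\}$ and have $Y$ as its only sink. It would then
omit $S$, and $T$ would have no sibling in it. So the effect is identified, and
fixing $K$, $S$, $T$, and $Z$ in turn to obtain the kernel of $Y$ gives
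\begin{equation}\label{eq:five}
  \psi_t(y)=\sum_{k,z}p(k)\,q(z\mid k)\,q(y\mid z,t,k),\qquad
  q(z,t,y\mid k)\equiv\sum_s p(s)\,p(z,t,y\mid s,k).
\end{equation}
Since $\N=\Pp$, all rational formulas for this effect coincide with
\eqref{eq:five}. By Theorem~\ref{thm:main} it violates the natural bounds at some
positive distribution. It is therefore not the output of
Algorithm~\ref{alg:main} for any graph, and in particular it is not an adjustment
or front-door functional in disguise.

By contrast, the napkin graph has no NPS relaxation. If $W\in Y^*$ in such a
relaxation, then $\{T,W,Y\}$ is a hedge. Otherwise its child $Z$ is not in $Y^*$
either, so Lemma~\ref{lem:link} gives a set linking $Z$ with $Y$. Adding $W$ and
$T$ to that set produces a hedge.

\subsubsection{Complexity}

Saturation of a given graph can be checked in polynomial time, and the existence
of an unrestricted relaxation can be checked in linear time. The problem that
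lies between them is hard.

\begin{theorem}[Hardness of removing equality constraints]\label{thm:np}
Given an ADMG that identifies the effect of a single treatment on a single
outcome, it is NP-complete to decide whether the ADMG has an NPS relaxation.
\end{theorem}

\section{Conclusions}
\label{sec:conc}

We showed that primal fixing of the treatments is sound and complete for
identification by untestable assumptions, among all analytic formulas that are
valid in a hidden variable DAG. For a single treatment, graphs that identify the
effect fall into the three classes illustrated in Fig.~\ref{fig:three}: adding
edges can remove all constraints, only the equality constraints, or neither kind.
The first class is given by primal fixability among the ancestors of the outcome.
Separating the other two is NP-complete.

Two questions remain. We have not characterized the graphs that have an
unrestricted relaxation when there are several treatments. We have also worked
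with finite state spaces. For a continuous treatment the natural bounds are
vacuous, so an analogous result would need a different constraint.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection*{Lemma~\ref{lem:hedge} (Hedge criterion)}

\begin{proof}
Let $C$ be a hedge whose sinks lie in the district $D$ of $\G_{Y^*}$. The set
$C\cup D$ is connected, $C\setminus D$ is nonempty, and each member of
$C\setminus D$ has a child in $C$. So no member of $C\setminus D$ can be the
first of them to be fixed, and $D$ is not intrinsic.

Conversely, let $D$ be a district of $\G_{Y^*}$ that is not intrinsic. Delete
fixable vertices outside $D$ for as long as possible, leaving $C\supsetneq D$.
The topologically last vertex of each district of $\G_C$ is fixable, so each
district meets $D$. Hence $C$ is connected. Sinks of $C$ are fixable, so they lie
in $D$. Since $D$ is a maximal connected subset of $Y^*$, the set $C$ has a
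vertex outside $Y^*$. A directed path in $C$ from this vertex to a sink must
contain a treatment. Thus $C$ is a hedge.
\end{proof}

\subsection*{Lemma~\ref{lem:natural} (Untestable justification)}

\begin{proof}
Consistency gives $p(Y(t)=y)\ge p(Y=y,T=t)$, which proves necessity. For
sufficiency, take as the assumption the set of all counterfactual laws in which
$Y(t)$ has distribution $F_p$. It justifies $F$, and it contains the laws
generated by $\G(V\cup H)$ because $F$ is a formula. Given $p\in\Pp$, draw
$V\sim p$. Set $Y(t)=Y$ if $T=t$, and otherwise draw $Y(t)$ from the distribution
$\{F_p(y)-p(Y=y,T=t)\}/p(T\ne t)$. This is a member with margin $p$.
\end{proof}

\subsection*{Lemma~\ref{lem:sound} (Primal fixing respects the natural bounds)}

\begin{proof}
The algorithm never removes a vertex of $Y^*$. If $C$ is a hedge contained in the
current set $R$, then all members of $C$ are ancestors of $Y$ in $\G_R$, and each
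treatment in $C$ has a child in its district. So no member of $C$ is ever
removed. Success therefore implies that there is no hedge.

We claim that the following hold after every step.
\begin{itemize}
\item[(1)] $q$ is a positive distribution on $R$, and is a rational function of
$p$ with no poles on $\Pp$.
\item[(2)] $q(v_R)\ge p(v_R,t_{T\setminus R})$ for all $v_R$.
\item[(3)] $\pa_\G(R)\subseteq R\cup T$. If $p$ is generated by a causal model,
then $q$ is the distribution of $R$ under the intervention that sets
$T\setminus R$ to $t_{T\setminus R}$.
\end{itemize}
They hold initially. Passing to $R'=\an_{\G_R}(Y)$ preserves (1), and preserves
(2) by summation. It preserves (3) because no vertex of $R\setminus R'$ is a
parent of $R'$.

Now consider the step $q\gets\Phi_A(q)$. The summand in \eqref{eq:operator} is a
product of conditional distributions taken in the order $\prec$. It is therefore
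a positive distribution of $(a',v_{R\setminus A})$, which gives (1). The term
$a'=a$ equals $q(v_{R\setminus A},a)$, which gives (2). By (3), the parents of
$R$ outside $R$ are held fixed, so the variables in $R$ follow a causal model
with latent projection $\G_R$. The result of \citet{tian2002general} quoted after
\eqref{eq:operator} then gives (3) for $R\setminus A$.

At termination $R\cap T=\emptyset$, and summing over $R\setminus Y$ finishes the
proof.
\end{proof}

\subsection*{Theorem~\ref{thm:violation} (Violation of the natural bounds)}

We construct a polynomial curve of distributions, realize an initial segment of
it by causal models, and continue analytically. Passing a parity along a directed
forest, masked by a bidirected spanning tree, is the device of
\citet{evans2021dependency}, and related parities appear in
\citet{shpitser2006identification}. Small perturbations of independence are used
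in a similar way by \citet{evans2018margins}. The additional points here are that
the parities of all districts are chained together, and that the treatments
cancel from the observed distribution although they carry the signal.

\begin{proof}
Let $R$ be the set at which the algorithm fails. Throughout the proof, districts
are those of $\G_R$. Every sink of $R$ is an outcome, $R$ contains a treatment,
and every treatment in $R$ has a child in its own district. Call $v\in R$
\emph{terminal} if it has no child in its own district. No treatment is terminal.
For each $v\in R$ that is not a sink of $R$, choose a child $c(v)\in R$, in the
district of $v$ if possible.

\medskip\noindent\emph{The distributions.}
Let $\Gamma=(\mathbb{Z}/2)^k$, where $2^k=m$. Its characters $\gamma$ take the
values $\pm1$, and $\sum_{\gamma\ne1}\gamma(x)=m\,\I(x=0)-1$. For each
$v\notin T$, choose a map $\xi_v$ from the state space of $v$ onto $\Gamma$, and
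a positive distribution $u_v$ under which $\xi_v$ is uniform. For $v\in T$, let
$u_v$ be the corresponding factor of $u_T$. Define
\[
  \ell_D=\sum_{v\in D\text{ terminal}}\xi_v+\sum_{w\notin D:\ c(w)\in D}\xi_w,
  \qquad
  \xi^*=\sum_{v\text{ a sink of }R}\xi_v,
\]
where $D$ is a district. Only terminal vertices occur in these sums. In
$\sum_D\ell_D$, each sink of $R$ occurs once and every other terminal vertex
occurs twice, so $\sum_D\ell_D=\xi^*$. Let $E=\{\xi^*=0\}$, which is an event
concerning the outcomes only, and put
\begin{equation}\label{eq:curve}
  p_\rho=\prod_{v\in V}u_v\ \prod_D g_D,\qquad
  g_D=1+\rho\sum_{\gamma\ne1}\gamma(\ell_D)=1-\rho+\rho\,m\,\I(\ell_D=0).
\end{equation}
This is a polynomial in $\rho$. It is positive for $0\le\rho<1$ and nonnegative
for $\rho=1$.

\medskip\noindent\emph{A causal model for small $\rho$.}
For $\gamma\ne1$, let $\eta_v^\gamma=\gamma\circ\xi_v$ if $v\notin T$, and let
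$\eta_v^\gamma(x)=\I(x=x_v^0)-u_v(x_v^0)$ if $v\in T$, where $x_v^0$ is a fixed
level. Each $\eta_v^\gamma$ has mean zero under $u_v$ and vanishes nowhere.

Choose a bidirected spanning tree in each district. To each tree edge $e$ attach
a hidden variable consisting of independent fair signs
$(\sigma_e^\gamma)_{\gamma\ne1}$. Let $\sigma_v^\gamma$ be the product of
$\sigma_e^\gamma$ over the tree edges at $v$, with empty products equal to one.
Draw each $v\notin R$ independently from $u_v$. Given its parents and the hidden
variables, draw a vertex $v$ of the district $D$ from
\begin{equation}\label{eq:mechanism}
  u_v(x_v)\Bigg\{1+\rho^{1/|D|}\sum_{\gamma\ne1}
  \frac{\sigma_v^\gamma\,\eta_v^\gamma(x_v)}
       {\prod_{w:\ c(w)=v}\eta_w^\gamma(x_w)}\Bigg\}.
\end{equation}
This sums to one over $x_v$, and it is positive for $\rho$ below some $\rho_0>0$.
Each vertex uses only its parents in $\G$ and independent hidden variables
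attached to its bidirected edges. The construction is therefore a causal model of
$\G(V\cup H)$: the hidden vertices on the paths that define the edges of $\G$
pass along copies of the required values.

Multiply \eqref{eq:mechanism} over $v\in D$ and expand. In each term, every
vertex selects either the constant $1$ or a character $\gamma\ne1$. The average
of a term over the signs is zero unless the endpoints of every tree edge make the
same selection. As the tree spans $D$, only unanimous selections survive. If all
vertices select $\gamma$, the signs multiply to one, and the term is
\[
  \rho\,\frac{\prod_{v\in D}\eta_v^\gamma}{\prod_{w:\ c(w)\in D}\eta_w^\gamma}
  =\rho\,\gamma(\ell_D).
\]
Here the nonterminal members of $D$ cancel, and the remaining factors are the
signs $\gamma(\xi_v)$. Thus $D$ contributes $g_D\prod_{v\in D}u_v$. Different
districts use independent hidden variables, so the observed distribution is
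$p_\rho$, and $p_\rho\in\M$ for $0\le\rho<\rho_0$.

\medskip\noindent\emph{The effect in this model.}
The intervention $T=t$ deletes the factors of the treatments. In a district that
contains a treatment, that vertex can now select only the constant $1$, so only
the constant term survives. The mechanisms in the other districts do not involve
any treatment. The distribution of $V\setminus T$ under the intervention is
therefore
\[
  \prod_{v\notin T}u_v\prod_{D:\ D\cap T=\emptyset}g_D .
\]
Fix $\gamma\ne1$. Expanding the factors $g_D$ writes the mean of $\gamma(\xi^*)$
under this distribution as a linear combination of terms
\[
  \E_u\Big[\gamma(\xi^*)\prod_D\gamma_D(\ell_D)\Big],
\]
where the $\gamma_D$ are characters, $\gamma_D=1$ whenever $D$ contains a
treatment, and $\E_u$ is the mean under $\prod u_v$. Write $D(v)$ for the
district of $v$. The $\xi_v$ are independent and uniform under $\E_u$. Hence a
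term vanishes unless $\gamma_{D(v)}=\gamma$ for every sink $v$ of $R$, and
$\gamma_{D(v)}=\gamma_{D(c(v))}$ for every other terminal $v$. The latter
equation also holds for nonterminal $v$, because then $D(v)=D(c(v))$. Following
$v,c(v),c(c(v)),\dots$ from a treatment in $R$ to a sink would give $1=\gamma$.
So all terms vanish. It follows that $\xi^*$ is uniform under the intervention,
and
\begin{equation}\label{eq:small}
  F_{p_\rho}(E)=p(Y(t)\in E)=1/m\qquad\text{for }0\le\rho<\rho_0 .
\end{equation}

\medskip\noindent\emph{Continuation.}
The total mass of $p_\rho$ is a polynomial that equals one for small $\rho$. So
$p_\rho$ is a distribution for all $\rho\in[0,1]$, and is in $\Pp$ for $\rho<1$.
The rational identities defining $\N$ hold for small $\rho$, and hence for all
$\rho<1$. Likewise $\rho\mapsto F_{p_\rho}(E)$ is analytic on $(0,1)$, so
\eqref{eq:small} extends to all $\rho<1$, which is (iii). No $g_D$ involves a
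treatment, which gives (i). Finally, under $p_1$ all $\ell_D$ vanish, so
$\xi^*=0$ with probability one. Continuity gives (ii).
\end{proof}

\subsection*{Theorem~\ref{thm:main} (Soundness and completeness of
Algorithm~\ref{alg:main})}

\begin{proof}
Suppose that some run of the algorithm succeeds, with output $F$.
Lemmas~\ref{lem:natural} and~\ref{lem:sound} give (b). The truncated nested
Markov factorization and $F$ are rational and agree on $\M$, so they agree on
$\N$, which gives (c). For (d), take $\pi_p(v)=p(Y=y,T=t)/F_p(y)$, where $y$ is
the value of $Y$ in $v$.

Suppose that some run fails. Apply Theorem~\ref{thm:violation} with $m=2$ and
$u_T(t)>1/2$. For $\rho$ near one, every formula satisfies
$F_{p_\rho}(E)=1/2<p_\rho(Y\in E,T=t)$, and so violates \eqref{eq:natural} at
$p_\rho\in\N$. Each of (b), (c), and (d) would supply a formula that satisfies
\eqref{eq:natural} on $\N$. So all three are false.
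\end{proof}

\subsection*{Corollary~\ref{cor:ace} (Reversal of the ACE)}

\begin{proof}
Use the construction of Theorem~\ref{thm:violation}, with $T$ a fair coin and all
other variables, including $Y$ for the moment, taking values in $\Gamma$. The
only sink of $R$ is $Y$, so $\xi^*=\xi_Y$, and no mechanism uses $Y$ as an input.

Choose a directed path $T\to W_1\to\dots\to W_r\to Y$, where $r\ge0$. Put
$B_0=T$. Append to each $W_i$ a bit $B_i$, obtained by flipping $B_{i-1}$
independently with probability $\epsilon\in(0,1/2)$. Replace the outcome by the
bit that equals $B_r$ if $\xi_Y=0$ and equals $1-B_r$ otherwise. The resulting
distributions $p'_\rho$ are the images of $p_\rho$ under a fixed Markov kernel.
They are polynomial in $\rho$, positive for $\rho<1$, and generated by causal
models for small $\rho$. Hence they lie in $\N$ for all $\rho<1$.

In these causal models, under either intervention, $\xi_Y$ is uniform and
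independent of the flips. So
\[
  \mathrm{ACE}=-(1-2\epsilon)^r(1-2/m).
\]
By analyticity, every formula for the ACE takes this value at $p'_\rho$ for all
$\rho<1$. Also $p'_\rho(Y=T)\ge(1-\epsilon)^r\,p_\rho(\xi_Y=0)$. Take $m$ large,
$\epsilon$ small, and then $\rho$ close to one.
\end{proof}

\subsection*{Theorem~\ref{thm:unrestricted} (Unrestricted relaxations)}

\begin{proof}
Suppose that the algorithm succeeds. Choose a topological order in which $\an(Y)$
comes first. If $T\in\an(Y)$, let $L$ consist of the vertices that follow $T$ and
lie in its district in $\G_{\an(Y)}$. Otherwise let $L=\emptyset$. No child of
$T$ is in $L$. Form a DAG with all forward edges on $V$ except those from $T$ to
$L$, one hidden parent for each bidirected edge of $\G$, and a further hidden
variable $U$ with children $\{T\}\cup L$.

The latent projection of this DAG contains $\G$. The set $\an(Y)$ and its
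districts are unchanged, and $T$ still has no child in $L$. So the algorithm
succeeds in the new graph, which is a relaxation by Lemma~\ref{lem:sound}. Any
distribution can be generated by drawing each variable from its conditional
distribution given its predecessors, with $U$ as the only source of randomness
for $T$. Indeed, a vertex outside $L$ has all its predecessors as parents. A
vertex in $L$ has as parents $U$ and all its predecessors except $T$, and can
recompute $T$ from them.

If the algorithm fails, $T$ is joined to one of its children by a bidirected path
within $\an(Y)$. This remains true in every supergraph. Thus condition (c) of
Theorem~\ref{thm:main} is false in every relaxation, although \eqref{eq:natural}
holds in all its causal models.
\end{proof}

\subsection*{Theorem~\ref{thm:shielded} (Completeness of primal fixing in
mb-shielded ADMGs)}

\begin{proof}
Success implies identification by Lemma~\ref{lem:sound}. Suppose that the
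algorithm fails at $R$. We find a hedge, taking districts in the mb-shielded
graph $\G_R$. Recall that $Y^*\subseteq R$, and let $Z=R\setminus(T\cup Y^*)$. No
vertex of $Z$ has a child in $Y^*$. Each vertex of $Z$ has a directed path to $Y$
in $\G_R$, and so has a directed path that stays in $Z$ until it reaches a
treatment in $R$.

We claim that each treatment $A\in R$ has two properties:
\begin{itemize}
\item[(1)] the district of $A$ contains a descendant $h$ of $A$ with $h\in Y^*$;
\item[(2)] every path $z_1\to\dots\to z_k\to A$ with all $z_i\in Z$ lies in the
district of $A$.
\end{itemize}
First, (1) implies (2). The vertex $z_k$ is a member or a parent of the district
of $h$, so it is adjacent to $h$. It is not a parent of $h$ because $h\in Y^*$,
and it is not a child of $h$ by acyclicity. Hence $z_k\bi h$. The same argument
applies in turn to $z_{k-1},\dots,z_1$.

We prove (1) in reverse topological order. Since $A$ is not primal fixable, it
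has a child $w$ in its district. If $w\in Y^*$, take $h=w$. If $w$ is a
treatment, apply (1) to $w$. If $w\in Z$, follow a path through $Z$ to a later
treatment $A'$. By (2) for $A'$, the treatments $A$ and $A'$ share a district,
and (1) for $A'$ supplies $h$. This proves the claim.

By (2), every vertex of $Z$ has a child in its own district, and so does every
treatment in $R$. Let $D$ be a district that contains a treatment. All its sinks
are then in $Y^*$. Any two sinks of $D$ are adjacent, and the edge between them
cannot be directed. So the sinks lie in one district of $\G_{Y^*}$, and $D$ is a
hedge.
\end{proof}

\subsection*{Lemma~\ref{lem:link} (Links forced by saturation)}

\begin{proof}
Let $z$ be such an ancestor. By acyclicity, $Y$ does not feed $z$. A connected
set whose only sink is $Y$ cannot contain $T$, as it would be a hedge. It is
therefore contained in $Y^*$, and its parents are in $Y^*\cup\{T\}$. So $z$ does
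not feed $Y$. Since the graph is NPS, $z$ and $Y$ are linked.
\end{proof}

\subsection*{Theorem~\ref{thm:np} (Hardness of removing equality constraints)}

\begin{proof}
An NPS relaxation is a certificate, since identification and saturation can both
be checked in polynomial time. For hardness we reduce from 3-SAT
\citep{karp1972reducibility}. Write $\bar\ell$ for the negation of a literal
$\ell$. Given an instance, build $\G$ from the following edges.
\begin{itemize}
\item The base: $\ Z\to T\to Y$, $\ S\to K\to Y$, and $\ T\bi S\bi Z\bi Y$.
\item For each variable $x$: $\ S\bi P_x\bi P_{\bar x}\bi Y$.
\item For both literals $\ell$ of each variable: $\ P_\ell\to U_\ell\to T$,
$\ U_\ell\bi K_\ell$, and $\ K_\ell\to Y$.
\item For the $j$th clause $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$: the
\emph{clause path} $T\bi S_{j1}\bi S_{j2}\bi S_{j3}\bi Z$, and
$S_{jr}\to K_{\bar\ell_{jr}}$ for $r=1,2,3$.
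\end{itemize}
The effect is identified in $\G$. Indeed, the only child of $T$ is $Y$, and $Y$
has no sibling in $Y^*$, so a hedge would have $Y$ as its only sink. It could not
contain $K$, $K_\ell$, or $U_\ell$, which are outside the district of $T$. It
could then not contain $S$, $P_\ell$, or $S_{jr}$, which would be sinks. This
leaves $T$ without a sibling.

\medskip\noindent\emph{An NPS relaxation gives a satisfying assignment.}
Let $\G'$ be an NPS relaxation, and compute $Y^*$ in $\G'$. If both $P_x$ and
$P_{\bar x}$ were in $Y^*$, then $\{T,S,P_x,P_{\bar x},Y\}$ would be a hedge. So
for each variable we may choose a literal $\ell$ with $P_\ell\notin Y^*$, and
declare it true. For each true $\ell$ we have $U_\ell\notin Y^*$, because
$P_\ell\to U_\ell$. By Lemma~\ref{lem:link}, some set $C_\ell$ links $U_\ell$
with $Y$.

Suppose that clause $j$ is false, so that all three $\bar\ell_{jr}$ are true.
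Consider
\[
  \{T,Z,Y\}\ \cup\ \bigcup_{r=1}^3
  \Big(\{S_{jr},K_{\bar\ell_{jr}}\}\cup C_{\bar\ell_{jr}}\Big).
\]
This set is connected, through the clause path, the edge $Z\bi Y$, the sets
$C_{\bar\ell_{jr}}$, and the edges $U_{\bar\ell_{jr}}\bi K_{\bar\ell_{jr}}$.
Every member other than $Y$ has a child in the set. So it is a hedge in $\G'$, a
contradiction.

\medskip\noindent\emph{A satisfying assignment gives an NPS relaxation.}
Define the disjoint sets
\begin{align*}
  \mathcal{B}&=\{P_{\bar x}: x\text{ is a true variable}\},\\
  \mathcal{S}&=\{S\}\cup\{P_x: x\text{ is a false variable}\}
               \cup\{S_{jr}:\ell_{jr}\text{ is true}\},\\
  \mathcal{K}&=\{K\}\cup\{U_\ell,K_\ell:\ell\text{ is a false literal}\},\\
  \mathcal{Z}&=\{Z\}\cup\{P_\ell,U_\ell:\ell\text{ is a true literal}\}.
\end{align*}
In $\G$, all children of members of $\mathcal{S}$ are in $\mathcal{K}$. Order the
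vertices in blocks: first $\mathcal{B}$; then $\mathcal{S}$ and the remaining
$S_{jr}$; then $\mathcal{K}$ and the remaining $K_\ell$; then $\mathcal{Z}$, with
each $P_\ell$ before $U_\ell$; then $T$; then $Y$. This order is topological for
$\G$. Obtain $\G'$ from $\G$ by adding
\begin{itemize}
\item every forward directed edge, except those from $\mathcal{Z}$ to $Y$ and
those from $\mathcal{S}$ to vertices outside $\mathcal{K}$;
\item a bidirected edge between $Y$ and each member of $\mathcal{Z}$;
\item a bidirected edge between each member of $\mathcal{S}$ and each other
vertex outside $\mathcal{K}\cup\mathcal{B}\cup\{Y\}$.
\end{itemize}
The only nonadjacent pairs in $\G'$ are $\{s,Y\}$ with $s\in\mathcal{S}$. Each is
linked by $\{s,Z,T,Y\}$, so $\G'$ is NPS.

It remains to exclude a hedge. In $\G'$ we have
$Y^*=V\setminus(\mathcal{Z}\cup\{T\})$. The siblings of $Y$ are in
$\mathcal{B}\cup\mathcal{Z}$, and the siblings of members of $\mathcal{B}$ are in
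$\{Y\}\cup\mathcal{Z}$. So the district of $Y$ in $\G'_{Y^*}$ is
$\mathcal{B}\cup\{Y\}$. A hedge $C$ contains $T$ and its only child $Y$, which is
a sink. Hence all sinks of $C$ are in $\mathcal{B}\cup\{Y\}$. No bidirected edge
leaves $\mathcal{K}$, so $C\cap\mathcal{K}=\emptyset$. A member of $\mathcal{S}$
would then be a sink of $C$, so $C\cap\mathcal{S}=\emptyset$. Once $\mathcal{S}$
is removed, the only bidirected edges at $T$ or at a vertex $S_{jr}$ are those of
the clause paths. Each clause has a true literal, so each clause path is cut
before it reaches $Z$. Thus $T$ is not connected to $Y$ within $C$, a
contradiction.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[arXiv:2612.42691(2027)]{napkin2027}
Necessary and sufficient graphical conditions for the napkin formula.
arXiv:2612.42691, 2027.

\bibitem[Bhattacharya and Nabi(2022)]{bhattacharya2022testability}
R.~Bhattacharya and R.~Nabi. On testability of the front-door model via Verma
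constraints. In \emph{Uncertainty in Artificial Intelligence}, 2022.

\bibitem[Bhattacharya et~al.(2022)]{bhattacharya2022semiparametric}
R.~Bhattacharya, R.~Nabi, and I.~Shpitser. Semiparametric inference for causal
effects in graphical models with hidden variables. \emph{Journal of Machine
Learning Research}, 23, 2022. arXiv:2003.12659.

\bibitem[Chen and Santos(2018)]{chen2018overidentification}
X.~Chen and A.~Santos. Overidentification in regular models.
\emph{Econometrica}, 86(5):1771--1817, 2018.

\bibitem[Evans(2012)]{evans2012graphical}
R.~J. Evans. Graphical methods for inequality constraints in marginalized DAGs.
In \emph{Machine Learning for Signal Processing}, 2012.

\bibitem[Evans(2018)]{evans2018margins}
R.~J. Evans. Margins of discrete Bayesian networks. \emph{Annals of Statistics},
46(6A):2623--2656, 2018.

\bibitem[Evans(2021)]{evans2021dependency}
R.~J. Evans. Dependency in DAG models with hidden variables. In
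\emph{Uncertainty in Artificial Intelligence}, 2021. arXiv:2106.07523.

\bibitem[Evans(2023)]{evans2023latent}
R.~J. Evans. Latent-free equivalent mDAGs. \emph{Algebraic Statistics}, 2023.
arXiv:2209.06534.

\bibitem[Freni et~al.(2026)]{freni2026verifying}
F.~Freni, L.~Henckel, and S.~Weichwald. Verifying formulas for interventional
distributions. arXiv:2607.13883, 2026.

\bibitem[Guo and Nabi(2024)]{guo2024average}
A.~Guo and R.~Nabi. Average causal effect estimation in DAGs with hidden
variables: Beyond back-door and front-door criteria. arXiv:2409.03962, 2024.

\bibitem[Huang and Valtorta(2006)]{huang2006pearl}
Y.~Huang and M.~Valtorta. Pearl's calculus of intervention is complete. In
\emph{Uncertainty in Artificial Intelligence}, 2006.

\bibitem[Kang and Tian(2006)]{kang2006inequality}
C.~Kang and J.~Tian. Inequality constraints in causal models with hidden
variables. In \emph{Uncertainty in Artificial Intelligence}, 2006.
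arXiv:1206.6829.

\bibitem[Karp(1972)]{karp1972reducibility}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of
Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Manski(1990)]{manski1990nonparametric}
C.~F. Manski. Nonparametric bounds on treatment effects. \emph{American Economic
Review}, 80(2):319--323, 1990.

\bibitem[Nabi et~al.(2026)]{nabi2026toward}
R.~Nabi, A.~Guo, and L.~Liu. Toward a semiparametric efficiency theory under
equality constraints in nested Markov models. arXiv:2608.24602, 2026.

\bibitem[Pearl(1995a)]{pearl1995causal}
J.~Pearl. Causal diagrams for empirical research. \emph{Biometrika},
82(4):669--688, 1995a.

\bibitem[Pearl(1995b)]{pearl1995testability}
J.~Pearl. On the testability of causal models with latent and instrumental
variables. In \emph{Uncertainty in Artificial Intelligence}, 1995b.

\bibitem[Pearl and Mackenzie(2018)]{pearl2018book}
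J.~Pearl and D.~Mackenzie. \emph{The Book of Why}. Basic Books, 2018.

\bibitem[Richardson et~al.(2023)]{richardson2023nested}
T.~S. Richardson, R.~J. Evans, J.~M. Robins, and I.~Shpitser. Nested Markov
properties for acyclic directed mixed graphs. \emph{Annals of Statistics},
51(1):334--361, 2023.

\bibitem[Robins(1989)]{robins1989analysis}
J.~M. Robins. The analysis of randomized and non-randomized AIDS treatment trials
using a new approach to causal inference in longitudinal studies. In \emph{Health
Service Research Methodology: A Focus on AIDS}, pages 113--159, 1989.

\bibitem[Robins(1997)]{robins1997nonresponse}
J.~M. Robins. Non-response models for the analysis of non-monotone non-ignorable
missing data. \emph{Statistics in Medicine}, 16:21--37, 1997.

\bibitem[Sachs et~al.(2026)]{sachs2026deriving}
M.~C. Sachs, E.~E. Gabriel, R.~J. Evans, and A.~Sj\"olander. Deriving complete
constraints in hidden variable models. arXiv:2601.11242, 2026.

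\bibitem[Shpitser and Pearl(2006)]{shpitser2006identification}
I.~Shpitser and J.~Pearl. Identification of joint interventional distributions in
recursive semi-Markovian causal models. In \emph{AAAI}, 2006.

\bibitem[Shpitser and Pearl(2009)]{shpitser2009effects}
I.~Shpitser and J.~Pearl. Effects of treatment on the treated: Identification and
generalization. In \emph{Uncertainty in Artificial Intelligence}, 2009.

\bibitem[Shpitser et~al.(2018)]{shpitser2018acyclic}
I.~Shpitser, R.~J. Evans, and T.~S. Richardson. Acyclic linear SEMs obey the
nested Markov property. In \emph{Uncertainty in Artificial Intelligence}, 2018.

\bibitem[Tian and Pearl(2002)]{tian2002general}
J.~Tian and J.~Pearl. A general identification condition for causal effects. In
\emph{AAAI}, 2002.

\bibitem[Wu and Robeva(2026)]{wu2026generalization}
C.~Wu and E.~Robeva. Generalization of Pearl's front-door criterion.
arXiv:2604.15288, 2026.

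\end{thebibliography}
\end{document}
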